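# Minimax Rates for Generative Nonlinear Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative sufficient dimension reduction (GenSDR) learns a low-dimensional representation of the covariates jointly with a flow that generates the response. For strongly log-concave conditional laws, Xu, Yu and Huang (2025) proved its consistency in the 2-Wasserstein distance, with a bound that decays logarithmically in the sample size. We determine the minimax rate of their model. Up to logarithmic factors, it is
$$
n^{-1/(d_x+2)}+n^{-3/(d_y+2d+4)}+n^{-5/(2d_y+2)},
$$
where $d_x$, $d_y$ and $d$ are the dimensions of the covariates, the response and the representation. The three terms are the costs of learning the representation, the reduced conditional density and the unknown convex support. Each dominates in some dimensions. A multiscale version of GenSDR attains the rate with $O(n\log n)$ Euler steps. The learned representation is exhaustive at the same rate, and $d$ need not be known.

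## 1 Introduction

Nonlinear sufficient dimension reduction (SDR) replaces covariates $X\in\mathbb R^{d_x}$ by a lower-dimensional summary that retains their information about a response $Y\in\mathbb R^{d_y}$ (Lee, Li and Chiaromonte, 2013). The model is
$$
Y\perp\!\!\!\perp X\mid R_0(X),\qquad R_0:\mathbb R^{d_x}\to\mathbb R^d,\quad 1\le d\le d_x. \tag{1}
$$
Since $R_0$ is not identifiable, an estimated representation is judged by the conditional distribution that can be recovered from it.

Xu, Yu and Huang (2025) observed that, under (1), the velocity field of a conditional stochastic interpolation factors through $R_0$. Their method, GenSDR, fits both factors by least squares. Their Theorem 3 bounds the Wasserstein error of the generated conditional law. For the straight-line interpolant, that bound is never of smaller order than $(\log n)^{-1/4}$, and it tends to zero only with a superpolynomial number of Euler steps. Other generative approaches to SDR are developed by Dong et al. (2026) and Zeng and Bura (2026).

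Polynomial rates are known in neighboring models without a learned reduction. Tang, Lin and Yang (2024) obtain minimax $W_1$ rates for conditional diffusion models. Our second term has the form of their rate, with $d$ in place of the covariate dimension. Park, Moon and Kim (2026) find minimax conditional Wasserstein rates on a known cube. Huang, Li and Huang (2026) analyze conditional flow matching for uniformly Lipschitz velocities, which excludes bounded supports, and prove optimality for a two-component mixture. Gao and Jiao (2026) attain the unconditional minimax rate on a known cube. Table 1 lists the $W_2$ results at the smoothness closest to ours. The models in its middle three rows differ from the one studied here.

**Table 1.** $W_2$ error bounds. Polynomial rates omit logarithmic factors.

| Work | Learned reduction | Support of $Y$ | Error | Matching lower bound |
|---|---|---|---|---|
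| Xu, Yu and Huang (2025) | yes | any convex set | $(\log n)^{-1/4}$ at best | no |
| Huang, Li and Huang (2026) | no | $\mathbb R^{d_y}$ | $n^{-1/(d_x+d_y+3)}$ | no |
| Park, Moon and Kim (2026) | no | known cube | $n^{-1/(d_x+2+(d_y-2)_+/3)}$ | yes |
| Gao and Jiao (2026) | no covariates | known cube, $d_y\ge3$ | $n^{-3/(d_y+4)}$ | yes |
| This paper | yes | any convex set | Eq. (4) | yes |

We make three contributions. First, we construct a multiscale GenSDR estimator with a polynomial rate under the distributional conditions of Xu, Yu and Huang. The rate is $n^{-1/(d_x+2)}$, as in scalar Lipschitz regression, whenever $d_y\le d_x$. Second, we prove a matching lower bound in all dimensions. Third, we derive a rate for exhaustiveness and remove the assumption that $d$ is known.

Several ingredients have precedents. Dyadic time blocks are used by Oko, Akiyama and Suzuki (2023). Stability through bounds on the expansion of the flow is used by Stéphanovitch (2026) and by Gao and Jiao (2026). The latter also use local Taylor expansions and comparisons with truncated Gaussians. Our geometric lemma adapts the covering ideas of Dudley (1974) and Bárány and Larman (1988). Correcting a convex hull for its missing mass is familiar from volume estimation (Baldin and Reiss, 2016).

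Section 2 collects background, and Section 3 defines the estimator. Section 4 gives the error analysis and the lower bound. Section 5 treats unknown $d$, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Neural networks

Put $A=\log n$ and $\ell=\lceil A^{c_0}\rceil$, where $c_0$ is a sufficiently large constant. Let $\mathcal F_{\rm NN}(S)$ be the class of ReLU networks with depth at most $\ell$, with width and number of nonzero parameters at most $\ell S$, and with parameters in $2^{-\ell}\mathbb Z\cap[-2^\ell,2^\ell]$. This class is finite. For $S$ polynomial in $n$, we have $\log|\mathcal F_{\rm NN}(S)|\le C\ell^2S$.

### 2.2 Strongly log-concave measures

Let $\mu\propto e^{-V}\mathbf 1_L$, where $L\subseteq\mathbb R^m$ is closed and convex with nonempty interior and $\nabla^2V\succeq\tau^{-2}I$. Let $\xi\sim\mu$, and let $\xi^*$ minimize $V$ on $L$. We use the standard inequalities
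$$
\begin{gathered}
\operatorname{Var}f(\xi)\le\tau^2\,\mathbb E|\nabla f(\xi)|^2,\qquad
\mathbb Ee^{\langle a,\xi-\mathbb E\xi\rangle}\le e^{\tau^2|a|^2/2},\\
W_2^2(\nu,\mu)\le2\tau^2\,\mathrm{KL}(\nu\|\mu)\le\tau^4\!\int\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2d\nu,\qquad
\mathbb E|\xi-\xi^*|^2\le m\tau^2 .
\end{gathered}\tag{2}
$$
See Bakry, Gentil and Ledoux (2014) for the Poincaré, concentration, transport and log-Sobolev inequalities. The last bound follows from $\tau^{-2}\mathbb E|\xi-\xi^*|^2\le\mathbb E\langle\nabla V(\xi),\xi-\xi^*\rangle\le m$, by integration by parts.

### 2.3 Conditional stochastic interpolation

Write $Z=R_0(X)$ and $\mathcal Z=\operatorname{supp}(Z)$. We use the straight-line interpolant $Y_t=(1-t)\eta+tY$, where $\eta$ is an independent standard Gaussian vector. Put $\sigma=(1-t)/t$ and $Y^\sigma=Y_t/t=Y+\sigma\eta$. The denoiser and the conditional velocity field are
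$$
D_0(z,u,\sigma)=\mathbb E[Y\mid Z=z,\,Y^\sigma=u],\qquad g_0(z,y,t)=\frac{D_0(z,y/t,\sigma)-y}{1-t}. \tag{3}
$$

**Definition 1.** Fix $s,M\ge1$. The model $\mathcal P$ consists of the laws satisfying (1) and the following conditions.

(i) $\mathbb E\exp(|X|^2/M)\le2$. Each coordinate of $R_0$ has derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $M$, and those of the highest order are $(s-\lceil s\rceil+1)$-Hölder with constant $M$.

(ii) There is a closed convex set $K\supseteq B(0,1/M)$ such that $Y\mid Z=z$ has density $e^{-U(y,z)}\mathbf 1_K(y)$ for all $z\in\mathcal Z$. In the interior of $K$, $M^{-1}I\preceq\nabla_y^2U\preceq MI$, and $|\nabla_yU(0,z)|\le M$.

(iii) $|g_0(z,y,t)-g_0(z',y,t)|\le M(1\vee|y|)|z-z'|$ for all $z,z'\in\mathcal Z$, $y\in\mathbb R^{d_y}$ and $t\in(0,1)$.

The case $s=1$ is the setting of Theorem 3 of Xu, Yu and Huang (2025). Their local Sobolev condition makes $R_0$ Lipschitz. Their density bounds near the origin, together with convexity, bound $\nabla_yU(0,z)$. Condition (iii) is the Lipschitz form of their bound on $\nabla_zg_0$, and it follows from that bound when $\mathcal Z$ is convex. We do not assume that $R_0$ is minimal, and we do not need their ODE uniqueness condition.

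Our target rate is
$$
\varepsilon=\varepsilon_n(d)=\max\Big\{n^{-\frac1{d_*+2}},\ n^{-\frac3{d_y+2d+4}},\ n^{-\frac5{2d_y+2}}\Big\},\qquad d_*=\max(d_x/s,\ d). \tag{4}
$$

### 2.4 Notations

We write $m=d_y$, $|\cdot|$ for the Euclidean norm, $B(u,r)$ for a closed ball, and $\Pi_L$ for the projection onto a closed convex set $L$. Put $K_A=K\cap B(0,A)$, $\lambda_\sigma=(1+\sigma^2/M)^{-1}$ and $\tau^2=\sigma^2\lambda_\sigma$. The law of $Y\mid X=x$ is $\pi(x)$, and $\nabla U$ means $\nabla_yU$.

Constants $c,C,c_0$ depend only on $(d_x,d,d_y,s,M)$, and $n$ is large in terms of these. The notation $a\lesssim a'$ means $a\le CA^Ca'$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly over $\mathcal P$.

## 3 Methodology

We use three independent folds of $n$ observations each. This convention affects only constants.

### 3.1 Boundary correction

Let $\hat K$ be the convex hull of $B(0,1/M)$ and those first-fold responses that lie in $B(0,A)$. Then $\hat K\subseteq K_A$. Write $\Pi_\sigma$ for the projection onto $\hat K+B(0,\sigma A)$, so that $\Pi_0=\Pi_{\hat K}$. Let $P_L(u,\sigma)$ be the mean of $N(u,\sigma^2I)$ conditioned on $L$.

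The second fold estimates the effect of the mass outside $\hat K$. Put
$$
O(\xi)=\mathbf 1(\xi\notin\hat K),\qquad T_u(\xi)=\Pi_{B(0,\sigma A)}\big(\xi-P_{\hat K}(u,\sigma)\big),\qquad k_i=e^{-|Y_i-u|^2/(2\sigma^2)}.
$$
With sums over the second fold, define
$$
\hat c(u,\sigma)=\frac{\sum_ik_i\,O(Y_i)\,T_u(Y_i)}{\sigma^{-1}+\sum_ik_i\{1+A^4O(Y_i)\}} .
$$
The term $\sigma^{-1}$ suppresses the correction where data are scarce. The factor $A^4$ keeps its Lipschitz constant small.

### 3.2 Multiscale GenSDR

Let $J=\lceil\log_2n\rceil$, $\rho=2^{-1/n}$, $N=2Jn$, and $\sigma_k=2^J\rho^k$ for $0\le k\le N$. Let $b$ be the power of two in $(\varepsilon^{1/3}/2,\varepsilon^{1/3}]$.

Index blocks by the powers of two $r\in[b,2^J]$, and put $\bar r=r\wedge1$. The blocks are $I_b=(0,b]$ and $I_r=(r/2,r]$ for $r>b$. Block $r$ has a network $f_r\in\mathcal F_{\rm NN}(S_r)$, where $S_r=\varepsilon^{-d}\bar r^{\,d-m}$. For $f=(f_r)$, define
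$$
D_f(z,u,\sigma)=\begin{cases}f_r(z,\Pi_\sigma u,\sigma),&\sigma\in I_r,\ r>b,\\[2pt]
P_{\hat K}\big(u-\sigma^2f_b(z,\Pi_0u),\,\sigma\big)+\hat c(u,\sigma),&\sigma\le b.\end{cases}
$$
Let $\mathcal F_1$ be the set of $f$ such that, for all $z\in[-M,M]^d$, all $u,u'$ and all grid values $\sigma$,
$$
|D_f(z,u,\sigma)-D_f(z,u',\sigma)|\le(\lambda_\sigma+A^{-1})|u-u'|+\ell\varepsilon, \tag{5}
$$
$$
|D_f(z,u,\sigma)-\Pi_0u|\le\ell(\sigma\wedge1). \tag{6}
$$
Let $\mathcal F_2$ be $\mathcal F_{\rm NN}(\varepsilon^{-d_x/s})$ with outputs clipped to $[-M,M]^d$.

For each third-fold observation, draw one Gaussian vector $\eta_i$ and one level $\varsigma_i$ uniformly from $\{\sigma_0,\dots,\sigma_{N-1}\}$. The estimator is
$$
(\hat f,\hat R)\in\operatorname*{argmin}_{f\in\mathcal F_1,\,R\in\mathcal F_2}\ \frac1n\sum_i\big|Y_i-D_f\big(R(X_i),Y_i+\varsigma_i\eta_i,\varsigma_i\big)\big|^2 . \tag{7}
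$$
By (3), each summand is the GenSDR velocity loss multiplied by $(1-t)^2$. A single representation is shared by all blocks.

To generate a response at $x$, set $\hat u_0=\sigma_0\eta$ and iterate
$$
\hat u_{k+1}=\rho\,\hat u_k+(1-\rho)\,D_{\hat f}\big(\hat R(x),\hat u_k,\sigma_k\big). \tag{8}
$$
This is the Euler scheme for the fitted velocity on the grid $t_k=(1+\sigma_k)^{-1}$, written in the variable $u=y/t$. Denote the law of $\hat u_N$ by $\hat\pi(x)$.

## 4 Error analysis

Throughout this section, the law of $(X,Y)$ belongs to $\mathcal P$. We write $\|\cdot\|$ for the $L^2$ norm over a fresh triple $(X,Y^\varsigma,\varsigma)$, and $D_{f,R}$ for the function $D_f(R(x),u,\sigma)$. Inside this norm, $D_0$ is evaluated at $R_0(x)$.

### 4.1 Smoothness properties of the denoiser

For a closed convex set $L$ with $B(0,1/M)\subseteq L\subseteq K$, let
$$
\mu^L_{z,u,\sigma}(d\xi)\propto\mathbf 1_L(\xi)\,e^{-V(\xi)}d\xi,\qquad V(\xi)=U(\xi,z)+\frac{|\xi-u|^2}{2\sigma^2}.
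$$
Let $D^L(z,u,\sigma)$ be its mean. Then $D_0=D^K$, and $\nabla^2V\succeq\tau^{-2}I$.

**Lemma 1.** *The following statements hold for $z,z'\in\mathcal Z$.*

*(i) $D_0(z,\cdot,\sigma)$ is $\lambda_\sigma$-Lipschitz, $P_L(\cdot,\sigma)$ is 1-Lipschitz, and $|P_L(u,\sigma)-\Pi_Lu|\le\sqrt m\,\sigma$.*

*(ii) If $|\Pi_Lu|\le A$, then $|D^L(z,u,\sigma)-\Pi_Lu|\le C(\tau+\tau^2A)$, and for every vector $v$,*
$$
|D^L(z,u,\sigma)-P_L(u-\sigma^2v,\sigma)|\le\sigma^2\big\{|v-\nabla U(\Pi_Lu,z)|+C(\sigma+\sigma^2A)\big\}.
$$

*(iii) For $\xi\in K_A$, we have $|\nabla U(\xi,z)-\nabla U(\xi,z')|\lesssim b+|z-z'|/b$.*

**Lemma 2.** *Assume that $\operatorname{dist}(u_*,\hat K)\le2\sigma_*A$. Then $|D_0(z,u_*,\sigma_*)-\Pi_0u_*|\le C(\sigma_*\wedge1)A$. Moreover, $D_0(z,\cdot,\cdot)$ extends holomorphically to the polydisc of radius $c\sigma_*/A$ around $(u_*,\sigma_*)$, where it is bounded by $CA$.*

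Lemma 1 shows that one time-independent network, approximating $\nabla U$, serves all small noise levels. Lemma 2 handles the larger levels, whatever the shape of $K$.

### 4.2 The effect of the unknown support

For $x\in K_A\setminus\hat K$, define a direction and a cap width by
$$
\nu(x)=\frac{x-\Pi_0x}{|x-\Pi_0x|},\qquad w(x)=\max_{\xi\in K_A}\langle\nu(x),\xi-\Pi_0x\rangle .
$$
For powers of two $w\in[2^{-J},4A]$, let $\Delta_w=\{x:w/2<w(x)\le w\}$. For $w=2^{-J}$, drop the lower restriction. These $O(A)$ sets partition $K_A\setminus\hat K$.

**Lemma 3.** *Every $x\in\Delta_w$ has $\operatorname{dist}(x,\hat K)\le w$, and $\operatorname{Vol}(\Delta_w\cap B(u,r))\le Cwr^{m-1}$ for every ball. Outside a first-fold event of negligible probability, all $w$ satisfy*
$$
\mathbb P_Y(\Delta_w)\lesssim n^{-1}w^{-(m-1)/2}.
$$

**Proposition 1.** *Let $2^{-J}\le\sigma\le b$. Then $|\hat c|\le\sigma A$, the map $\hat c(\cdot,\sigma)$ is $6A^{-2}$-Lipschitz, and*
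$$
\mathbb E\operatorname{dist}(Y,\hat K)^2+\mathbb E\big|D_0(Z,Y^\sigma,\sigma)-D^{\hat K}(Z,Y^\sigma,\sigma)-\hat c(Y^\sigma,\sigma)\big|^2\lesssim\varepsilon^2 .
$$

The correction $\hat c$ does not use the covariates. This is why the third term of (4) involves neither $d_x$ nor $d$.

### 4.3 Minimax rate for the conditional distribution

**Proposition 2.** *For every realization of the first two folds, $\mathcal F_1$ is nonempty. Moreover,*
$$
\mathbb E\min_{f\in\mathcal F_1,\,R\in\mathcal F_2}\|D_{f,R}-D_0\|^2\lesssim\varepsilon^2 .
$$

**Proposition 3.** *Assume that $R$ takes values in the box on which (5) is imposed, and that $D_f$ satisfies (5) with some $e\ge0$ in place of $\ell\varepsilon$. Let $\pi_{f,R}(x)$ be the law generated by (8) from $(f,R)$. Then*
$$
\int W_2^2\big(\pi(x),\pi_{f,R}(x)\big)\,d\mathbb P_X(x)\lesssim\|D_{f,R}-D_0\|^2+e^2+n^{-2}.
$$

Proposition 3 loses only logarithmic factors. Because (5) allows an additive slack, uniform approximation is enough to enforce it, and the derivatives of the networks need no control.

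**Theorem 1.** *Let $c_0$ be sufficiently large. Then, for all large $n$,*
$$
\sup_{\mathcal P}\ \Big(\mathbb E\,W_2^2\big(\pi(X),\hat\pi(X)\big)\Big)^{1/2}\le C(\log n)^C\,\varepsilon_n(d).
$$
*On the submodel with $K=\mathbb R^{d_y}$, the third term of (4) can be deleted by taking $\hat K=B(0,A)$ and $\hat c=0$.*

**Theorem 2.** *Assume that $M$ exceeds a constant depending on $(d_x,d,d_y,s)$. Then, for all large $n$,*
$$
\inf_{\tilde\pi}\ \sup_{\mathcal P}\ \mathbb E\,W_2\big(\pi(X),\tilde\pi(X)\big)\ge c\,\varepsilon_n(d),
$$
*where the infimum is over all estimators based on $3n$ observations. On the submodel with $K=\mathbb R^{d_y}$, the bound holds with the third term of (4) deleted.*

Theorems 1 and 2 identify the minimax exponent for both the mean and the root mean squared error. For $s=1$, we have $d_*=d_x$, and the rate is $n^{-1/\kappa}$ with
$$
\kappa=\max\Big\{d_x+2,\ \frac{d_y+2d+4}{3},\ \frac{2d_y+2}{5}\Big\}.
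$$
The unknown support strictly worsens the rate exactly when $d_y>\max\{10d+14,\ (5d_x+8)/2\}$.

The next statement concerns the representation alone. Given the training data, let $\pi^{\hat R}(x)$ be the true law of $Y$ given $\hat R(X)=\hat R(x)$. The representation is exhaustive precisely when $\pi^{\hat R}(X)=\pi(X)$ almost surely.

**Corollary 1.** *Under the conditions of Theorem 1, $\mathbb E\,W_2^2(\pi(X),\pi^{\hat R}(X))\lesssim\varepsilon_n(d)^2$.*

## 5 Beyond a known dimension

Compute the estimator for each $d'=1,\dots,d_x$, discarding any $d'$ whose class is empty. On a fourth fold, select the value $\hat d$ that minimizes the loss in (7) plus $\varepsilon_n(d')^2$.

**Corollary 2.** *The selected estimator satisfies the bounds of Theorem 1 and Corollary 1 with the true dimension $d$.*

This is adaptation of the risk. It does not assert that $\hat d=d$.

## 6 Conclusion

We have determined the minimax Wasserstein rate of the GenSDR model up to logarithmic factors. The estimator that attains it modifies the original one in its time weighting, its constraints and its treatment of the boundary. We do not claim that the unmodified estimator is optimal. As in the original analysis, the guarantee concerns a global empirical minimizer. Efficient computation, adaptation to $M$ and $s$, and the exact logarithmic factors remain open.

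# Supplementary Material

Condition (ii) gives $|\nabla U(\xi,z)|\le M(1+|\xi|)$ and $e^{-U(\xi,z)}\le Ce^{-|\xi|^2/(4M)}$ on $K$. Hence the marginal density $p_Y$ has the same Gaussian bound, and $|\nabla\log p_Y(\xi)|\le M(1+|\xi|)$. The events $|X|>A$, $|Y|>A$ and $|\eta|>A$ therefore contribute negligibly to every moment below.

By (3), condition (iii) gives
$$
|D_0(z,u,\sigma)-D_0(z',u,\sigma)|\le M(\sigma\wedge1)\Big(1\vee\frac{|u|}{1+\sigma}\Big)|z-z'|. \tag{9}
$$

## A Smoothness and boundary estimates

### A.1 Proof of Lemma 1

(i) The Jacobians of $D_0$ and $P_L$ in $u$ equal $\sigma^{-2}$ times the corresponding covariance matrices. The truncated Gaussian has mode $\Pi_Lu$. All three claims follow from (2).

(ii) Let $p=\Pi_Lu$, and let $\xi^*$ minimize $V$ on $L$. We have $\langle\nabla V(\xi^*),p-\xi^*\rangle\ge0$ and $\langle p-u,p-\xi^*\rangle\le0$. Strong convexity then gives
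$$
\tau^{-2}|p-\xi^*|^2\le\langle\nabla U(p,z),p-\xi^*\rangle .
$$
Thus $|p-\xi^*|\le C\tau^2A$. By (2),
$$
\Big(\int|\xi-p|^2\,d\mu^L_{z,u,\sigma}\Big)^{1/2}\le C(\tau+\tau^2A),
$$
which proves the first bound.

The logarithm of the density of $\mu^L_{z,u,\sigma}$ relative to the truncated $N(u-\sigma^2v,\sigma^2I)$ has gradient $v-\nabla U$. By (2), the two means differ by at most $\sigma^2(\int|v-\nabla U|^2d\mu^L_{z,u,\sigma})^{1/2}$. Since $\nabla U$ is $M$-Lipschitz and $\tau\le\sigma$, the second bound follows.

(iii) Put $\xi'=(1-2MbA)\xi$. By convexity, $B(\xi',2bA)\subseteq K$. The point $\xi'-b^2\nabla U(\xi',z)$ is therefore at distance at least $bA$ from the complement of $K$. Conditioning a Gaussian with this mean and covariance $b^2I$ on $K$ changes its mean negligibly. Part (ii) with $L=K$ gives
$$
D_0(z,\xi',b)=\xi'-b^2\nabla U(\xi',z)+O(b^3).
$$
Subtract the same expansion at $z'$, apply (9), and use $|\xi-\xi'|\lesssim b$. ∎

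### A.2 Proof of Lemma 2

Write $\bar D=D_0(z,u_*,\sigma_*)$, and evaluate $\tau$ at $\sigma_*$. Since $\Pi_0u_*\in K_A$, Lemma 1 gives
$$
|\bar D-\Pi_0u_*|\le2\lambda_{\sigma_*}\sigma_*A+C(\tau+\tau^2A)\le C(\sigma_*\wedge1)A .
$$
In particular, $|\bar D|\le CA$ and $|u_*-\bar D|\le C\sigma_*A$.

Let $\zeta=\xi-\bar D$ with $\xi\sim\mu^K_{z,u_*,\sigma_*}$. Then
$$
D_0(z,u,\sigma)=\bar D+\frac{\mathbb E\,\zeta e^{\theta_1^\top\zeta+\theta_2|\zeta|^2}}{\mathbb E\,e^{\theta_1^\top\zeta+\theta_2|\zeta|^2}},\qquad
\theta_1=\frac{u-\bar D}{\sigma^2}-\frac{u_*-\bar D}{\sigma_*^2},\quad\theta_2=\frac{\sigma_*^{-2}-\sigma^{-2}}2 .
$$
On the complex polydisc, $\sigma_*|\theta_1|+\sigma_*^2|\theta_2|\le Cc$. By (2), $\mathbb E\exp(|\zeta|^2/(C\tau^2))\le2$, and $\tau\le\sigma_*$. For small $c$, both expectations are therefore holomorphic. The denominator is within $1/2$ of one, and the numerator has norm at most $C\tau\le C$. ∎

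### A.3 Proof of Lemma 3

Let $x\in\Delta_w$ and $\nu=\nu(x)$. The definition of $w(x)$ gives $\operatorname{dist}(x,\hat K)\le w$ and
$$
\langle\nu,\xi-x\rangle<w\qquad\text{for all }\xi\in K_A. \tag{10}
$$
In particular, $x+w\nu\notin K_A$. Thus $\Delta_w\cap B(u,r)$ lies in the inner boundary layer of width $w$ of the convex set $K_A\cap B(u,r)$. That set has surface area at most $Cr^{m-1}$, which proves the volume bound.

For $w=2^{-J}$, the probability bound follows from the volume bound. Assume now that $w>2^{-J}$.

By the $\epsilon$-net theorem (Blumer et al., 1989), the probability that some half-space of mass at least $v$ contains none of $n$ independent points is at most $2(2en)^{m+1}2^{-nv/2}$. Take $v=A^2/n$. Outside an event of negligible probability, all first-fold responses lie in $\hat K$, and every half-space disjoint from $\hat K$ has mass at most $A^2/n$.

Fix two cubic lattices, with sides $1/A$ and $\sqrt w$. Group the points $x\in\Delta_w$ by the first-lattice cube containing $x$ and the second-lattice cube containing $x+\nu(x)$. There are $\lesssim1$ relevant cubes of the first kind.

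By (10), $1-w\le\operatorname{dist}(x+\nu(x),K_A)\le1$. For $w\le c$, the relevant cubes of the second kind lie in the shell $\{|\operatorname{dist}(\cdot,K_A)-1|\le C\sqrt w\}$. Steiner's formula bounds its volume by $\lesssim\sqrt w$. For $w>c$, there are $\lesssim1$ such cubes. In both cases there are $\lesssim w^{-(m-1)/2}$ groups. It remains to show that each group has mass $\lesssim1/n$.

Fix $x$ in a group, and let $x'$ be any member, with direction $\nu'$. Then
$$
\langle\nu-\nu',x-x'\rangle\le\tfrac14|(x+\nu)-(x'+\nu')|^2\le mw/4 .
$$
Adding (10) at $x'$ gives $\langle\nu,x-x'\rangle\le2mw$. Hence $\langle\nu,x'-\Pi_0x\rangle\ge-2mw$.

Let $p\in K_A$ attain $w(x)>w/2$. Put $\theta=A^{-2}$, $\theta'=\theta/(4m)$ and
$$
\Phi(x')=(1-\theta-\theta')x+\theta p+\theta'x'\in K_A .
$$
Then $\langle\nu,\Phi(x')-\Pi_0x\rangle>\theta w/2-2m\theta'w=0$. So $\Phi$ maps the group into a half-space disjoint from $\hat K$.

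Also $|\Phi(x')-x'|\le C/A$, and $\log p_Y$ is $CA$-Lipschitz on $K_A$. Hence $p_Y(x')\le Cp_Y(\Phi(x'))$. A change of variables bounds the mass of the group by $C\theta'^{-m}A^2/n\lesssim1/n$. ∎

### A.4 Proof of Proposition 1

**Step 1: regularity.** Let $F$ and $Q$ be the numerator and denominator of $\hat c$. We have $Q\ge1$ and $\sum_ik_iO(Y_i)\le Q/A^4$. The vector $T_u(\xi)$ is bounded by $\sigma A$ and is 1-Lipschitz in $u$. Moreover,
$$
|\nabla_uk_i|\le(A/\sigma)(k_i+e^{-A^2/2}),\qquad ne^{-A^2/2}\le A^{-4}.
$$
It follows that, almost everywhere,
$$
|F|\le\sigma Q/A^3,\qquad\|\nabla F\|_{\rm op}\le3Q/A^2,\qquad|\nabla Q|\le3AQ/\sigma .
$$
The first two claims follow, the second by the quotient rule.

**Step 2: moments of the missing mass.** From now on, condition on a first fold for which Lemma 3 holds. The remaining first folds contribute negligibly. In expectations, $u$ stands for $Y^\sigma$, whose density is $p_\sigma\le C$. Put
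$$
\bar m=m\vee5,\qquad h_v=(nv)^{-1/(\bar m+1)},\qquad h=h_1 .
$$
We have $h^5\le\varepsilon^2$. For $m\ge5$ this follows from the third term of (4), and for $m<5$ from $\varepsilon\ge n^{-1/3}$.

Since $w\le4A$, the probability bound of Lemma 3 also holds with $\bar m$ in place of $m$. For $j=1,2,3$, splitting at $w=h_v^2$ gives
$$
w^{j-1}\min\{vw,\ n^{-1}w^{-(\bar m-1)/2}\}\le v\,h_v^{2j}. \tag{11}
$$
Lemma 3 and the case $j=3$, $v=1$ yield
$$
\mathbb E\operatorname{dist}(Y,\hat K)^2\lesssim h^6\le\varepsilon^2 .
$$

Let $G=\{u:\operatorname{dist}(u,K_A)\le\sigma A\}$, whose complement has negligible probability. For $u\in G$, put $p=\Pi_Ku$, so that $|p|\le2A$ and $|p-u|\le\sigma A$. The projection inequality and the convexity of $U$ give, on $K$,
$$
V(\xi)-V(p)\ge\frac{|\xi-p|^2}{2\sigma^2}-CA|\xi-p|\ge\frac{|\xi-p|^2}{4\sigma^2}-C .
$$
With $\theta=\sigma/A^2$, the ball $B((1-\theta)p,\theta/M)$ lies in $K\cap B(p,3\sigma/A)$. On the latter set $|\nabla V|\le CA/\sigma$, so $V\le V(p)+C$ there. Therefore $\mu^K_{z,u,\sigma}$ has density $\lesssim\sigma^{-m}e^{-|\xi-p|^2/(4\sigma^2)}$. The same bound holds for the law $\bar\mu_u$ of $Y$ given $Y^\sigma=u$, which is a mixture over $z$.

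Put $q_w(u)=\bar\mu_u(\Delta_w)$. Up to a negligible term, $q_w(u)\lesssim\sigma^{-m}\operatorname{Vol}(\Delta_w\cap B(u,2\sigma A))$ on $G$. Hence
$$
\sup_Gq_w\lesssim w/\sigma,\qquad\int_Gq_w\,du\lesssim w,\qquad\mathbb Eq_w=\mathbb P_Y(\Delta_w).
$$
Let $q(u)=\bar\mu_u(\hat K^c)$. Sum over the $O(A)$ values of $w$ and apply (11). For $1/n\le v\le C$ and $j=1,2,3$, we obtain
$$
\mathbb E\big[q^j\,\mathbf 1(p_\sigma(u)\le v)\big]\lesssim\sigma^{1-j}\,v\,h_v^{2j}. \tag{12}
$$
In particular, $\mathbb Eq\lesssim h^2$ and $\sigma^2\mathbb Eq^3\lesssim h^6$.

**Step 3: removing the covariate.** Define
$$
c_Z=\mathbb E[O(Y)T_u(Y)\mid Z,u],\qquad\bar c=\mathbb E[O(Y)T_u(Y)\mid u],\qquad q_Z=\mathbb E[O(Y)\mid Z,u].
$$
By the definition of $D^{\hat K}$, we have $D_0-D^{\hat K}=\mathbb E[O(Y)(Y-D^{\hat K})\mid Z,u]$. Lemma 1(i) gives
$$
|Y-P_{\hat K}(u,\sigma)|\le\operatorname{dist}(Y,\hat K)+\sigma|\eta|+\sqrt m\,\sigma .
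$$
Combining this with Lemma 1(ii) at $v=0$,
$$
|Y-D^{\hat K}-T_u(Y)|\le C\sigma^2A+\operatorname{dist}(Y,\hat K)+\sigma(|\eta|+\sqrt m-A)_+ .
$$
Jensen's inequality yields $\mathbb E|D_0-D^{\hat K}-c_Z|^2\lesssim\sigma^4h^2+h^6$.

Next, the logarithm of $d\bar\mu_u/d\mu^K_{Z,u,\sigma}$ has gradient bounded by $2M(1+|\xi|)$. The squared Hellinger distance is at most the Kullback–Leibler divergence. Cauchy–Schwarz and (2) therefore give
$$
|c_Z-\bar c|^2\le2\sigma^2A^2(q_Z+q)\,\mathrm{KL}(\bar\mu_u\|\mu^K_{Z,u,\sigma})\le C\sigma^4A^2(q_Z+q)\,\mathbb E[(1+|Y|)^2\mid u].
$$
Truncating at $|Y|=A$ and using $\mathbb Eq_Z=\mathbb Eq$, we get $\mathbb E|c_Z-\bar c|^2\lesssim\sigma^4h^2$. Since $\sigma^4h^2\le\varepsilon^{4/3+4/5}\le\varepsilon^2$, we conclude that
$$
\mathbb E|D_0-D^{\hat K}-\bar c|^2\lesssim\varepsilon^2 .
$$

**Step 4: the kernel estimate.** Fix $u$, and let $\mathbb E_2$ denote expectation over the second fold. Put $a=n\mathbb E_2k_i=n(2\pi\sigma^2)^{m/2}p_\sigma(u)$. Then
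$$
F-\bar cQ=\sum_ik_i\{O(Y_i)T_u(Y_i)-\bar c\}-\bar c\Big\{\sigma^{-1}+A^4\sum_ik_iO(Y_i)\Big\}.
$$
By Bayes' formula, the first sum is centered and has second moment at most $a\sigma^2A^2q$. Also $|\bar c|\le\sigma Aq$, and $\mathbb E_2\{\sum_ik_iO(Y_i)\}^2\le a^2q^2+aq$.

Chernoff's bound shows that $Q\ge(a+\sigma^{-1})/2$, except with probability at most
$$
\exp\{-(a+\sigma^{-1})^2/(8a)\}\le e^{-1/(2\sigma)}.
$$
This is negligible, and $|\hat c-\bar c|\le2\sigma A$ always. Put $\vartheta=(1+\sigma a)^{-1}$. Up to a negligible term,
$$
\mathbb E_2|\hat c-\bar c|^2\lesssim\vartheta\,(\sigma^3q+\sigma^2q^2)+\sigma^2q^3 .
$$

We now average over $u$. The last term has mean $\lesssim h^6$. The set $G\cap\{p_\sigma\le1/n\}$ has probability $\lesssim1/n$. Split the rest of $G$ into $O(A)$ sets on which $v/2<p_\sigma\le v$.

On such a set, $\sigma a\ge(\sigma/h_v)^{\bar m+1}$, so $\vartheta\sigma^3\le h_v^3$ and $\vartheta\sigma\le h_v$. By (12) with $j=1,2$, the first term contributes
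$$
\lesssim v\,h_v^5=v^{1-5/(\bar m+1)}h^5\le C\varepsilon^2 .
$$
Together with Step 3, this proves the proposition. ∎

## B Upper bounds

### B.1 A network construction

**Lemma B.1.** *Consider a rectangular grid in fixed dimension, with spacings in $[n^{-C},n^C]$. Let $\psi_a$ be its tensor-product piecewise linear hat functions. Take $\lesssim S\le n^C$ vertices $a$ in $B(0,n^C)$. For each, let $Q_a$ be a polynomial of degree at most $CA$ in the coordinates centered at $a$ and divided by the spacings, with coefficients at most $n^C$. If $c_0$ is large, some network in $\mathcal F_{\rm NN}(S)$ is within $1/n$ of $\sum_a\psi_aQ_a$ on $B(0,n^C)$.*

*Proof.* Clipping the local coordinates to $[-1,1]$ does not change $\psi_aQ_a$. This function is then a linear combination of $\lesssim1$ products of $O(A)$ factors. Each factor lies in $[-1,1]$ and is an exact ReLU network of bounded size.

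Multiplication on a bounded square can be approximated within $\delta$ by a ReLU network with $O(\log(1/\delta))$ layers and bounded weights, and of size $O(\log(1/\delta))$ (Yarotsky, 2017, Proposition 3 and its construction). Multiply the factors successively, with $\delta$ a sufficiently small power of $1/n$. The resulting network has error at most $1/(2n)$, depth $\lesssim1$, size $\lesssim S$ and weights polynomial in $n$. Rounding its parameters changes the output by at most $2^{-\ell}\exp(A^C)$. None of these constants depends on $c_0$. ∎

### B.2 Proof of Proposition 2

We construct one admissible pair $(f^\circ,R^\circ)$. In each grid, we keep the vertices whose hat functions meet the stated domain. For a vertex $a$ of a grid in $z$, let $z_a$ be a nearest point of $\mathcal Z$. The constants in this proof do not depend on $c_0$.

*The representation.* Use Taylor polynomials of $R_0$ on a grid of spacing $\varepsilon^{1/s}$. Lemma B.1 gives $R^\circ\in\mathcal F_2$ with $|R^\circ-R_0|\le C\varepsilon$ on $B(0,A)$. Thus, for a $z$-grid of spacing $\delta$ and $|X|\le A$,
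$$
\psi_a(R^\circ(X))>0\quad\Longrightarrow\quad|z_a-Z|\le2|a-Z|\le C(\delta+\varepsilon). \tag{13}
$$

*The blocks $r>b$.* The domain is $z\in[-M,M]^d$, $\sigma\in I_r$ and $u\in\hat K+B(0,\sigma A)$. Use spacing $\varepsilon/\bar r$ in $z$ and $c'r/A$ in $(u,\sigma)$. There are $\lesssim S_r$ vertices.

For small $c'$, Lemma 2 applies at every vertex, and the $(u,\sigma)$-support of each hat function lies in the polydisc of half the radius. By Cauchy's estimates, the Taylor polynomial of $D_0(z_a,\cdot,\cdot)$ of degree $CA$ has error at most $1/n$ there. Its normalized coefficients are at most $CA$. Lemma B.1 gives, on the domain,
$$
f_r^\circ(z,u,\sigma)=\sum_a\psi_a(z)D_0(z_a,u,\sigma)+O(1/n).
$$
The sum is a convex combination of $\lambda_\sigma$-Lipschitz maps, and $\Pi_\sigma$ is 1-Lipschitz. This proves (5). Lemma 2 and the identity $\Pi_0\Pi_\sigma=\Pi_0$ prove (6).

Since $|\Pi_\sigma u|\le A(1+\sigma)$, (9) and (13) give, for $|X|\le A$,
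$$
|D_{f^\circ}(R^\circ(X),u,\sigma)-D_0(Z,\Pi_\sigma u,\sigma)|\lesssim\varepsilon .
$$
Replacing $\Pi_\sigma Y^\sigma$ by $Y^\sigma$ in $D_0$ costs at most $\operatorname{dist}(Y,\hat K)+\sigma(|\eta|-A)_+$. Its second moment is $\lesssim\varepsilon^2$ by Proposition 1.

*The block $r=b$.* On $[-M,M]^d\times\hat K$, use spacing $b^2$ in $z$ and $b$ in $\xi$. There are $\lesssim b^{-2d-m}\le CS_b$ vertices. At the vertex $(a,a')$, use the constant $\nabla U(\Pi_0a',z_a)$. Lemma B.1 gives
$$
f_b^\circ(z,\xi)=\sum_a\psi_a(z)\nabla U(\xi,z_a)+O(b).
$$
By Lemma 1(i) and Proposition 1, the left side of (5) is at most
$$
(1+M\sigma^2+6A^{-2})|u-u'|+Cb^3,
$$
and the left side of (6) is at most $C\sigma A$. Both constraints hold for large $n$.

For $|X|\le A$, Lemma 1(iii) and (13) give $|f_b^\circ(R^\circ(X),\xi)-\nabla U(\xi,Z)|\lesssim b$ on $\hat K$. By Lemma 1(ii),
$$
|D_{f^\circ}(R^\circ(X),u,\sigma)-D^{\hat K}(Z,u,\sigma)-\hat c(u,\sigma)|\lesssim b^3\le\varepsilon .
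$$
Proposition 1 bounds the remaining error. In every block, the event $|X|>A$ contributes negligibly by (6). ∎

### B.3 Proof of Proposition 3

Given $X$, let $u(\sigma)$ solve
$$
u'(\sigma)=\{u(\sigma)-D_0(Z,u(\sigma),\sigma)\}/\sigma,\qquad u(\sigma_0)=Y+\sigma_0\eta .
$$
This field is globally Lipschitz in $u$, uniformly on $[\sigma_N,\sigma_0]$. The conditional laws of $Y^\sigma$ solve its continuity equation. Hence $u(\sigma)$ has the conditional law of $Y^\sigma$ (Ambrosio, Gigli and Savaré, 2008, Proposition 8.1.8).

Differentiating the posterior mean gives $\partial_\sigma D_0=\sigma^{-3}\operatorname{Cov}(\xi,|\xi-u|^2)$. By the Poincaré inequality and Lemma 1(i),
$$
\Big|\frac{d}{d\sigma}D_0(Z,u(\sigma),\sigma)\Big|\le\frac{3\lambda_\sigma}{\sigma}\Big(\int|\xi-u(\sigma)|^2\,d\mu^K_{Z,u(\sigma),\sigma}\Big)^{1/2}.
$$
The right side has $L^2$ norm $3\sqrt m\,\lambda_\sigma\le C/\sigma$. Integrating $(u/\sigma)'=-D_0/\sigma^2$ over one step therefore gives
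$$
u(\sigma_{k+1})=\rho\,u(\sigma_k)+(1-\rho)\{D_0(Z,u(\sigma_k),\sigma_k)+r_k\},\qquad\|r_k\|_{L^2}\le C/n .
$$

Run (8) with the same $\eta$. Put $\delta_k=\|\hat u_k-u(\sigma_k)\|_{L^2}$, and let $e_k$ be the $L^2$ error of $D_{f,R}$ at level $\sigma_k$. Then $\delta_0\le C$, and (5) gives
$$
\delta_{k+1}\le\big\{1-(1-\rho)(1-\lambda_{\sigma_k}-A^{-1})\big\}\delta_k+(1-\rho)(e_k+e+C/n).
$$
Since $(1-\rho)N\le CA$, every product of the factors in braces is at most $C$. Furthermore,
$$
(1-\rho)\sum_{k<Jn}(1-\lambda_{\sigma_k})\ge(1-\rho)\Big(Jn-M\sum_{k<Jn}\sigma_k^{-2}\Big)\ge J\log2-C .
$$
The product of all the factors is thus at most $C/n$. It follows that
$$
\delta_N\lesssim N^{-1}\sum_{k<N}e_k+e+1/n\le\|D_{f,R}-D_0\|+e+1/n .
$$
Finally, the conditional law of $u(\sigma_N)$ is within $\sqrt m\,\sigma_N\le\sqrt m/n$ of $\pi(X)$ in $W_2$. ∎

### B.4 Proof of Theorem 1

Condition on the first two folds, and let $D^\circ$ attain the minimum in Proposition 2. Write $\Gamma=D_{\hat f,\hat R}-D^\circ$ and $\zeta=Y-D_0$. A subscript $n$ denotes an empirical norm or inner product on the third fold. Put $E_n=\|D^\circ-D_0\|_n^2$.

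By (7), $\|D_{\hat f,\hat R}-D_0\|_n^2\le E_n+2\langle\zeta,\Gamma\rangle_n$. Hence $\|\Gamma\|_n^2\le4E_n+4\langle\zeta,\Gamma\rangle_n$, and
$$
\|\Gamma\|^2\le16E_n+\Psi(\Gamma),\qquad\Psi(\Gamma):=\|\Gamma\|^2-4\|\Gamma\|_n^2+16\langle\zeta,\Gamma\rangle_n . \tag{14}
$$

The functional $\Psi$ is additive over blocks. Fix a candidate difference $\Gamma_r=(D_{f,R}-D^\circ)\mathbf 1(\sigma\in I_r)$. It depends only on $(f_r,R)$, and (6) gives $|\Gamma_r|\le B_r:=2\ell\bar r$.

Given $(X,Y^\sigma,\sigma)$, the residual $\zeta$ is sub-Gaussian with parameter $\tau\le B_r$, by (2). Take $\gamma=(64B_r^2)^{-1}$. For one observation,
$$
\mathbb E\exp\big\{\gamma(-4|\Gamma_r|^2+16\langle\zeta,\Gamma_r\rangle)\big\}\le\mathbb Ee^{-2\gamma|\Gamma_r|^2}\le1-\gamma\|\Gamma_r\|^2\le e^{-\gamma\|\Gamma_r\|^2}.
$$
Thus $\mathbb Ee^{n\gamma\Psi(\Gamma_r)}\le1$. Summing over the candidates and applying Jensen's inequality,
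$$
\mathbb E\max_{f_r,R}\Psi(\Gamma_r)\le\frac{64B_r^2}{n}\big(\log|\mathcal F_2|+\log|\mathcal F_{\rm NN}(S_r)|\big). \tag{15}
$$
There are $O(A)$ blocks, so the sum of these bounds is
$$
\lesssim\frac{\varepsilon^{-d_x/s}+\varepsilon^{-d}\max(1,b^{2+d-m})}{n}\le C\,\frac{\varepsilon^{-d_*}+\varepsilon^{-(m+2d-2)/3}}n\le C\varepsilon^2 .
$$
The last step uses the first two terms of (4). By (14) and Proposition 2, $\mathbb E\|D_{\hat f,\hat R}-D_0\|^2\lesssim\varepsilon^2$. Proposition 3 now gives the first claim.

The third term of (4) was used only in Proposition 1. Suppose that $K=\mathbb R^m$, $\hat K=B(0,A)$ and $\hat c=0$. By the identity for $D_0-D^{\hat K}$ in Step 3 of Section A.4, both expectations in that proposition are at most $\mathbb E[(|Y|+A)^2\mathbf 1(|Y|>A)]$. This is negligible, which proves the second claim. ∎

### B.5 Proofs of Corollaries 1 and 2

Given the training data, $\pi^{\hat R}(X)$ is the conditional average of $\pi(X)$ given $\hat R(X)$, and $\hat\pi(X)$ is a function of $\hat R(X)$. Convexity of $W_2^2$ gives
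$$
\mathbb EW_2^2(\pi^{\hat R}(X),\hat\pi(X))\le\mathbb EW_2^2(\pi(X),\hat\pi(X)).
$$
Corollary 1 follows from the triangle inequality.

For Corollary 2, condition on the first three folds. Let $D^\circ$ be the fit with the true $d$, and let $\Gamma$ be the selected fit minus $D^\circ$. The argument for (14), on the fourth fold and including the penalty, gives
$$
\|\Gamma\|^2+8\varepsilon_n(\hat d)^2\le16E_n+8\varepsilon_n(d)^2+\Psi(\Gamma).
$$
There are at most $d_x$ candidate differences, each bounded by $2\ell$. As in (15), $\mathbb E\Psi(\Gamma)\lesssim1/n$. Section B.4 gives $\mathbb EE_n\lesssim\varepsilon_n(d)^2$. Apply Proposition 3 with $e=\ell\varepsilon_n(\hat d)$, and then the argument for Corollary 1. ∎

## C Proof of Theorem 2

We use the following form of Assouad's lemma (see Tsybakov, 2009, Section 2.7). Let $P_\omega\in\mathcal P$, $\omega\in\{0,1\}^H$, share one covariate law. Suppose that:

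- $\int W_2(\pi_\omega(x),\pi_{\omega'}(x))\,d\mathbb P_X\ge\delta k/H$ whenever $\omega$ and $\omega'$ differ in $k$ coordinates;
- the sample laws are within $1/2$ in total variation whenever $k=1$.

Then the minimax risk is at least $\delta/8$.

Let $X$ be uniform on $[0,1]^{d_x}$. Let $R_*$ be a fixed smooth, compactly supported map that equals $(x_1,\dots,x_d)$ on this cube. Below, $\varphi$ and $\psi$ are fixed nonzero smooth functions, compactly supported in open unit cubes of the appropriate dimensions, with $\int\psi=0$. The first two families are standard bump constructions and have $K=\mathbb R^m$. The third uses caps, as in classical convex set estimation.

**The first term.** Take $(j,a)=(d_x,s)$ or $(j,a)=(d,1)$, and let $1/h=\lceil n^{1/(2a+j)}\rceil$. Let $x_i$ run over the lower corners of the cubes of side $h$ that partition $[0,1]^j$. Set
$$
Y\mid X=x\sim N(\theta_\omega(x)e_1,I),\qquad\theta_\omega(x)=ch^a\sum_i\omega_i\,\varphi\Big(\frac{x_{1:j}-x_i}h\Big).
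$$
Use $R_0=(\theta_\omega,0,\dots,0)$ in the first case and $R_0=R_*$ in the second. In both cases the mean is a Lipschitz function of $z$, and $D_0=(u+\sigma^2\theta_\omega e_1)/(1+\sigma^2)$. Hence Definition 1 holds.

Here $W_2=|\theta_\omega-\theta_{\omega'}|$, so $\delta\asymp h^a$. Neighboring sample laws have Kullback–Leibler divergence at most $Cc^2nh^{2a+j}\le Cc^2$. For small $c$, Pinsker's inequality gives the total variation bound. The two cases together yield $n^{-1/(d_*+2)}$.

**The second term.** Use $R_0=R_*$ and $1/h=\lceil n^{1/(m+2d+4)}\rceil$. Partition $[0,1]^d$ into cubes of side $h^2$ and $[0,1]^m$ into cubes of side $h$, with lower corners $z_i$ and $y_j$. Let $\phi_m$ be the standard Gaussian density, and set
$$
p_\omega(y\mid z)=\phi_m(y)+ch^2\sum_{i,j}\omega_{ij}\,\varphi\Big(\frac{z-z_i}{h^2}\Big)\psi\Big(\frac{y-y_j}h\Big).
$$
For small $c$, this is a density with $\frac12I\preceq\nabla_y^2U\preceq2I$, $\nabla_yU(0,z)=0$ and $|\nabla_zU|\le C$. By (2), $\nabla_zD_0=-\operatorname{Cov}(\xi,\nabla_zU)$ has norm at most $C(\sigma\wedge1)$. This verifies condition (iii).

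Neighboring sample laws have divergence at most $Cc^2nh^{4+2d+m}\le Cc^2$. For $z$ in the $i$th cube, test against the $C$-Lipschitz function
$$
y\mapsto h\sum_j(\omega_{ij}-\omega'_{ij})\,\psi\big((y-y_j)/h\big).
$$
Using $W_2\ge W_1$ and integrating over $z$, the separation is at least $c'kh^{3+m+2d}$. Since $H=h^{-m-2d}$, we obtain $\delta\asymp h^3\asymp n^{-3/(m+2d+4)}$.

**The third term.** For $m=1$ this term is dominated by the first, so assume $m\ge2$. Let $h=cn^{-1/(m+1)}$. Choose $2H\asymp h^{1-m}$ points $y_{j,0},y_{j,1}$ on the unit sphere, at mutual distances greater than $6h$. For $e\in\{0,1\}$, the cap
$$
C_{j,e}=\{y\in B(0,1):\langle y,y_{j,e}\rangle>1-h^2\}
$$
lies in $B(y_{j,e},2h)$ and has volume of order $h^{m+1}$.

Let $K_\omega=B(0,1)\setminus\bigcup_jC_{j,\omega_j}$, which is closed and convex. Let $Y$ be independent of $X$, with law $\pi_\omega\propto e^{-|y|^2/2}\mathbf 1_{K_\omega}$. These laws belong to $\mathcal P$ with $R_0=R_*$. By rotational symmetry, they share one normalizing constant. Neighboring sample laws are within $Cnh^{m+1}\le1/2$ in total variation when $c$ is small.

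Suppose that $\omega$ and $\omega'$ differ in $k$ coordinates, and define
$$
F(y)=\sum_{j:\,\omega_j\ne\omega'_j}\Big\{\big(3h-|y-y_{j,\omega'_j}|\big)_+-\big(3h-|y-y_{j,\omega_j}|\big)_+\Big\}.
$$
This function is 1-Lipschitz, and $\int F\,d(\pi_\omega-\pi_{\omega'})\ge c'kh^{m+2}$. Its support $S$ has mass at most $Ckh^m$ under either law. For an optimal coupling $(Y,Y')$, Cauchy–Schwarz gives
$$
c'kh^{m+2}\le\mathbb E\big[|Y-Y'|\,\mathbf 1(Y\in S\text{ or }Y'\in S)\big]\le C(kh^m)^{1/2}\,W_2(\pi_\omega,\pi_{\omega'}).
$$
Therefore
$$
W_2(\pi_\omega,\pi_{\omega'})\ge c''h^{5/2}(k/H)^{1/2}\ge c''h^{5/2}\,k/H .
$$
So $\delta\asymp n^{-5/(2m+2)}$. The largest of the three lower bounds proves the theorem. ∎

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

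Baldin, N. and Reiss, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, 126.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36.

Dong, Y., McAlinn, K., Airoldi, E. and Li, L. (2026). FlowSDR: Sufficient dimension reduction via conditional normalizing flows. arXiv:2606.01346.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.

Gao, Y. and Jiao, Y. (2026). Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225.

Huang, D., Li, T. and Huang, J. (2026). Conditional flow matching: Statistical guarantees and stability of generation. arXiv:2612.42058.

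Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *Annals of Statistics*, 41.

Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.

Park, S., Moon, K.-S. and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.

Stéphanovitch, A. (2026). Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065.

Tang, R., Lin, L. and Yang, Y. (2024). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, S., Yu, Z. and Huang, J. (2025). On conditional stochastic interpolation for generative nonlinear sufficient dimension reduction. arXiv:2512.18971.

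Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.

Zeng, K. A. and Bura, E. (2026). Learning sufficient low-dimensional structures through conditional optimal transport. arXiv:2607.18861.
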